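\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{Convergence factors beyond the inf-sup bound for block preconditioners in weak Galerkin elasticity and poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Wang proposed block triangular preconditioners for a weak Galerkin discretization of linear elasticity and poroelasticity with Dirichlet conditions. They bounded the convergence factor of GMRES in terms of the inf-sup constant. We show that this constant can be replaced by a local quantity, the bottom $\theta$ of the essential spectrum of the continuous Stokes Schur complement. For a polygon, $\theta$ depends only on the corner angles. For elasticity on a Lipschitz polytope in dimension $d=2,3$, the factor after a rank-one correction is at most $\rho=(\sqrt{d/\theta}-1)/(\sqrt{d/\theta}+1)$. The bound is uniform in the Lam\'e constant $\lambda$ and the mesh, which need not be shape regular, and the inf-sup constant affects only the prefactor. Without the correction, the residual relative to the initial error converges with factor $\sqrt{\rho}$, however small the outlying eigenvalue is. Both factors are exact on every polygon, and $\rho\approx0.537$ on every rectilinear one. On uniform Cartesian meshes, a $(2d+1)$-point stencil in place of the inverse mass matrix gives a smaller bound, which is below $0.460$ in two dimensions. For three-field poroelasticity we obtain bounds that are also uniform in the storage capacity, permeability, and time step, with factors that tend to those for elasticity in the locking limit. All results concern unrestarted GMRES in a weighted norm with exact block solves.
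\end{abstract}

\section{Introduction}

We study iterative solvers for the quasi-static Biot equations
\begin{equation}
\begin{cases}
-\mu\Delta\V{u}-(\lambda+\mu)\nabla(\nabla\cdot\V{u})+\alpha\nabla p=\V{f} & \text{in }\Omega,\\
\partial_t(\alpha\nabla\cdot\V{u}+c_0p)-\nabla\cdot(\kappa\nabla p)=f_s & \text{in }\Omega,
\end{cases}
\label{biot}
\end{equation}
with the displacement $\V{u}$ and the fluid pressure $p$ prescribed on $\partial\Omega$. Here $\Omega\subset\mathbb{R}^d$, $d=2,3$, is a bounded connected Lipschitz polytope. The parameters are the Lam\'e constants $\lambda$ and $\mu>0$, the Biot--Willis constant $\alpha>0$, the storage capacity $c_0\ge0$, and the permeability $\kappa>0$. We set $\epsilon=\mu/(\lambda+\mu)$ and assume $0<\epsilon\le3$, which covers every Poisson's ratio in $(-1,1/2)$.

The discrete systems become nearly singular when $\epsilon\to0$ and when $c_0$ and $\kappa$ are both small. Preconditioners that are robust in these limits were constructed by Lee et al.\ \cite{LMW} and Boon et al.\ \cite{Boon}, among others. For a weak Galerkin (WG) discretization, Huang and Wang \cite{HW} proposed simple block triangular preconditioners based on the pressure mass matrix. For small $\epsilon$ they showed that the preconditioned spectrum consists of an outlier of size $\mathcal{O}(\epsilon)$ and a cluster in $[\beta^2+\mathcal{O}(\epsilon),d+\mathcal{O}(\epsilon)]$, where $\beta$ is the inf-sup constant. Appealing to Campbell et al.\ \cite{Campbell}, they took the radius $(d-\beta^2)/2$ as a bound for the convergence factor of GMRES. This number exceeds $0.9$ on fine meshes of the unit square, and it is at least $1$ when $d=3$ and $\beta\le1$.

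The same authors later removed the outlier by a rank-one regularization and proved residual bounds of Chebyshev type on quasi-uniform meshes \cite{HW2,HW3}. The factors in those bounds tend to $1$ as $\beta\to0$, and also as $c_0$ and $\kappa\Delta t$ tend to zero together. For the Stokes equations, Sande et al.\ \cite{Sande} and Xin et al.\ \cite{Xin1,Xin2} deal with small inf-sup constants by using a different pressure preconditioner, which involves an additional pressure solve.

In this work we determine how fast the preconditioners of \cite{HW} converge, and we then improve them without adding a solve to the iteration. By a convergence factor we mean $\limsup_{k\to\infty}R_k^{1/k}$, where $R_k$ is the worst residual reduction after $k$ steps over all meshes and parameters under consideration. Finite termination therefore plays no role. Let $\theta$ be the bottom of the essential spectrum of the continuous Stokes Schur complement, and write
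\[
\rho(\chi)=\frac{\sqrt{\chi}-1}{\sqrt{\chi}+1}.
\]
Our results are for unrestarted GMRES in the norm induced by the diagonal blocks of the preconditioner, with those blocks inverted exactly.
\begin{enumerate}
\item For elasticity with a rank-one correction, the factor is at most $\rho(d/\theta)$ over all admissible meshes and all $\epsilon$ (Theorem~\ref{thm:el}). Admissible meshes include arbitrary conforming meshes of simplices, convex quadrilaterals, or parallelepipeds. On a polygon made of $K$ unit lattice squares, tolerance $\delta$ is reached in $CK+1.61\ln(1/\delta)$ steps. For a channel of length $K$, bounds based on $\beta$ require order $K\ln(1/\delta)$ steps.
\item For the unmodified elasticity preconditioner, the residual relative to the initial error has factor at most $\rho(d/\theta)^{1/2}$, with a prefactor independent of the outlier. Parameter-free residual convergence thus holds without regularization.
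\item On every polygon both factors are exact (Theorem~\ref{thm:sharp}). On rectilinear polygons they are $0.5368\ldots$ and $0.7326\ldots$.
\item On uniform Cartesian meshes, a nearest-neighbor stencil replaces $d/\theta$ by $\frac{8}{7\theta}+1$ for $d=2$ and by $\frac{27}{20\theta}+\frac95$ for $d=3$ (Proposition~\ref{pro:stencil}). For $d=2$ the resulting factor is below $0.460$, which the mass matrix cannot attain by item~3.
\item The upper bounds extend to the three-field form of \eqref{biot}, uniformly in $c_0$, $\kappa$, and $\Delta t$. The factors are explicit functions of $\epsilon$ and tend to those above as $\epsilon\to0$ (Theorem~\ref{thm:three}).
\end{enumerate}
We rely on the description of the continuous essential spectrum by Mikhlin \cite{Mikhlin} and Costabel et al.\ \cite{CCDL}. Crouzeix \cite{Crouzeix} studied the same continuous operator in connection with Uzawa's algorithm. The handling of isolated eigenvalues by extra polynomial factors is classical \cite{AL,Campbell}.

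Section~\ref{sec:wg} describes the discretization and counts the small eigenvalues of its Schur complement. Section~\ref{sec:el} treats elasticity, and Section~\ref{sec:three} treats the three-field system. Conclusions are drawn in Section~\ref{sec:concl}. Appendix~\ref{app} contains two lemmas on general saddle-point systems.

\section{Weak Galerkin discretization and its Schur complement}
\label{sec:wg}

In this section we recall the discrete systems of \cite{HW} and compare their Schur complement with the continuous one. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|y\|_A^2=y^TAy$. Inequalities between symmetric matrices are in the sense of quadratic forms.

\subsection{The discrete systems}

Let $\mathcal{E}_h$ be a face-to-face partition of $\Omega$ into $N$ convex polytopes of diameter at most $h$. We call it \emph{admissible} if each element $E$ carries a space $\Sigma(E)$ of smooth vector fields with the following properties. The space contains the constants. Each of its members has constant divergence and a constant normal component on each facet. These normal components are degrees of freedom for $\Sigma(E)$. Examples are $RT_0$ on simplices and the spaces $AC_0$ on convex quadrilaterals and $AT_0$ on parallelepipeds that are used in \cite{HW}. No shape regularity is assumed.

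A weak function $q=\{q^\circ,q^\partial\}$ has one value on each element and one on each facet. Its weak gradient $\nabla_wq|_E\in\Sigma(E)$ is defined by
\begin{equation}
(\nabla_wq,\V{w})_E=\langle q^\partial,\V{w}\cdot\V{n}\rangle_{\partial E}-(q^\circ,\nabla\cdot\V{w})_E,\qquad\forall\,\V{w}\in\Sigma(E).
\label{wgrad}
\end{equation}
Let $W_h^0$ be the space of weak functions that vanish on boundary facets, and let $\V{V}_h^0=(W_h^0)^d$. For $\V{v}\in\V{V}_h^0$ the weak gradient is taken row by row, and $\nabla_w\cdot\V{v}|_E=|E|^{-1}\int_{\partial E}\V{v}^\partial\cdot\V{n}$. Constant test fields in \eqref{wgrad} show that $\nabla_w\cdot\V{v}$ is the elementwise mean of $\tr\nabla_w\V{v}$.

We identify functions with their coefficient vectors. Let $A_1$ and $A_p$ be the symmetric positive definite (SPD) matrices of $(\nabla_w\cdot\,,\nabla_w\cdot\,)$, the inner product of weak gradients, on $\V{V}_h^0$ and $W_h^0$. Let $M$ be the diagonal mass matrix of the piecewise constants. Define
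\[
\xi^TB^\circ\V{v}=-(\xi,\nabla_w\cdot\V{v}),\qquad Jq=q^\circ,\qquad D=c_0J^TMJ+\kappa\Delta t\,A_p .
\]
One implicit Euler step for \eqref{biot} has the matrix
\[
\begin{bmatrix}\mu A_1+(\lambda+\mu)(B^\circ)^TM^{-1}B^\circ&\alpha(B^\circ)^TJ\\ \alpha J^TB^\circ&-D\end{bmatrix}.
\]
As shown in \cite{HW}, its leading block (the elasticity problem) and the full system are equivalent, respectively, to systems with the matrices
\begin{equation}
\mathcal{A}_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\-B^\circ&-\epsilon M\end{bmatrix},\qquad
\mathcal{A}_3=\begin{bmatrix}A_1&0&-(B^\circ)^T\\0&-G&-\epsilon J^TM\\-B^\circ&-\epsilon MJ&-\epsilon M\end{bmatrix},
\label{systems}
\end{equation}
where $G=\frac{\mu}{\alpha^2}D+\epsilon J^TMJ$. The unknowns of $\mathcal{A}_3$ are $\V{u}$, $q=\alpha p/\mu$, and $\xi=\epsilon^{-1}\nabla_w\cdot\V{u}-q^\circ$. Both Schur complements contain the matrix $S_0=B^\circ A_1^{-1}(B^\circ)^T$, for which
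\begin{equation}
\xi^TS_0\xi=\max_{\V{v}\in\V{V}_h^0}\big\{2(\xi,\nabla_w\cdot\V{v})-\|\nabla_w\V{v}\|^2\big\}.
\label{S0}
\end{equation}
We denote the eigenvalues of $M^{-1}S_0$ by $s_1\le\dots\le s_N$ and put $s_j=\infty$ for $j>N$. The constant vector $\V{1}$ gives $s_1=0$.

\subsection{Comparison with the continuous Schur complement}

For a bounded open set $U$ and $p\in L^2(U)$, let $\V{v}\in H_0^1(U)^d$ solve $(\nabla\V{v},\nabla\V{w})=(p,\nabla\cdot\V{w})$ for all $\V{w}\in H_0^1(U)^d$. Set $\cS_Up=\nabla\cdot\V{v}$. Then $\cS_U$ is self-adjoint, $0\le\cS_U\le1$, and
\begin{equation}
(\cS_Up,p)=\|\nabla\V{v}\|^2=\max_{\V{w}\in H_0^1(U)^d}\big\{2(p,\nabla\cdot\V{w})-\|\nabla\V{w}\|^2\big\}.
\label{Scont}
\end{equation}
Its min-max values
\[
\sigma_j(U)=\inf_{\dim X=j}\ \max_{0\ne p\in X}\frac{(\cS_Up,p)}{\|p\|^2}
\]
are nondecreasing and converge to the bottom $\theta(U)$ of its essential spectrum. We omit the argument when $U=\Omega$. In that case $\sigma_1=0$, and $\sigma_2>0$ is the square of the continuous inf-sup constant.

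We use two known results. If $U\subset\mathbb{R}^d$ is a bounded $C^\infty$ domain, the essential spectrum of $\cS_U$ is $\{\frac12,1\}$ \cite{Mikhlin}. If $U$ is a Lipschitz polygon with interior angles $\omega_i$, the essential spectrum is $[\theta(U),1-\theta(U)]\cup\{1\}$, where \cite{CCDL}
\begin{equation}
\theta(U)=\frac12-\max_i\frac{|\sin\omega_i|}{2\omega_i}.
\label{theta}
\end{equation}
Hence $\theta=\frac12-\frac1\pi$ for every rectilinear polygon. In contrast, $\sigma_2$ can be arbitrarily small: on $(0,K)\times(0,1)$ the function $p=x_1-K/2$ gives $\sigma_2\le12/(\pi K)^2$.

The next lemma uses an argument that is well known for the Crouzeix--Raviart element. A related monotonicity is the basis of Gallistl's approximation of the inf-sup constant \cite{Gallistl}.

\begin{lem}
\label{lem:compare}
On every admissible mesh, $(\cS_\Omega\xi,\xi)\le\xi^TS_0\xi\le d\|\xi\|^2$ for all piecewise constant $\xi$. Consequently, $\sigma_j\le s_j\le d$ for $1\le j\le N$.
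\end{lem}

\begin{proof}
For $\V{w}\in H_0^1(\Omega)^d$, let $Q\V{w}\in\V{V}_h^0$ consist of the element and facet means of $\V{w}$. Members of $\Sigma(E)$ have constant divergence and constant normal components. Thus \eqref{wgrad} and Green's formula show that each row of $\nabla_wQ\V{w}$ is the elementwise $L^2$ projection of that row of $\nabla\V{w}$ onto $\Sigma(E)$. It follows that $\|\nabla_wQ\V{w}\|\le\|\nabla\V{w}\|$. Moreover, $(\xi,\nabla_w\cdot Q\V{w})=(\xi,\nabla\cdot\V{w})$. Comparing \eqref{S0} with \eqref{Scont} gives the lower bound. The upper bound follows from $\|\nabla_w\cdot\V{v}\|\le\sqrt d\,\|\nabla_w\V{v}\|$. The last claim is the min-max principle.
\end{proof}

\subsection{The number of small eigenvalues}

We will treat all eigenvalues $s_j$ below a threshold $\tau\in(0,1]$ as outliers. Their cost is measured by
\begin{equation}
\Gamma(\tau)=m+\sum_{j=2}^m\ln\frac1{\sigma_j},\qquad m=\min\{j\ge2:\ s_{j+1}\ge\tau\}.
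\label{Gamma}
\end{equation}
To estimate $m$ we adapt the IMS localization technique for Schr\"odinger operators \cite{CFKS}.

\begin{lem}
\label{lem:local}
Let $\Omega_1,\dots,\Omega_L$ be open subsets of $\Omega$, with no point in more than $n_0$ of them. Let $\psi_i$ be Lipschitz functions on $\Omega$ that vanish outside $\Omega_i$ and satisfy $\sum_i\psi_i^2\le1$. Suppose that each pair $(\Omega_i,\psi_i)$ is the image under a similarity of one of finitely many reference pairs. Let $\theta_0$ be the least value of $\theta(\cdot)$ on the reference sets, and let $\tau<\theta_0$.

Then there are at most $CL$ linear functionals on $L^2(\Omega)$ with the following property. If they annihilate $p$, and $p=0$ where $\sum_i\psi_i^2\ne1$, then $(\cS_\Omega p,p)\ge\tau\|p\|^2$. The constant $C$ depends only on $\tau$, $n_0$, and the reference pairs.
\end{lem}

\begin{proof}
Let $\V{v}_i\in H_0^1(\Omega_i)^d$ be the field in \eqref{Scont} for the datum $\psi_ip$ on $\Omega_i$. Fix $t\in(0,1)$. By Rellich's theorem, the map $p|_{\Omega_i}\mapsto\V{v}_i\otimes\nabla\psi_i$ is compact in $L^2$. The spectral projection of $\cS_{\Omega_i}$ for $[0,\theta_0-t]$ has finite rank. Hence finitely many linear conditions on $p$ ensure that
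\[
\|\V{v}_i\otimes\nabla\psi_i\|\le t\|p\|_{L^2(\Omega_i)},\qquad \|\nabla\V{v}_i\|^2\ge(\theta_0-t)\|\psi_ip\|^2 .
\]
Both inequalities are invariant under similarities. The number of conditions for each $i$ therefore depends only on $t$ and the reference pairs.

Impose these conditions for all $i$. Then $e=\sum_i\|\nabla\V{v}_i\|^2$ satisfies $(\theta_0-t)\|p\|^2\le e\le\|p\|^2$. For $\V{w}=\sum_i\psi_i\V{v}_i$ we have $\nabla\V{w}=\Phi+R$, where $\Phi=\sum_i\psi_i\nabla\V{v}_i$ and
\[
\|\Phi\|^2\le e,\qquad (p,\tr\Phi)=e,\qquad \|R\|\le n_0t\|p\| .
\]
Inserting $\V{w}$ in \eqref{Scont} gives $(\cS_\Omega p,p)\ge e-C't\|p\|^2$, with $C'$ depending only on $n_0$. It remains to choose $t$ so that $\theta_0-(1+C')t\ge\tau$.
\end{proof}

\begin{pro}
\label{pro:delay}
The following bounds hold on admissible meshes.
\begin{enumerate}
\item[(a)] If $\tau<\theta$, then $\Gamma(\tau)\le C(\Omega,\tau)$.
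\item[(b)] There are constants $\theta_d>0$, with $\theta_2=\frac12-\frac1\pi$, such that $\Gamma(\tau)\le C(\tau)K$ whenever $\tau<\theta_d$ and $\overline\Omega$ is a union of $K$ unit cubes of the integer lattice.
\item[(c)] Let $U$ be a bounded connected $C^\infty$ domain and $\tau<\frac12$. There are $t_0,C>0$, depending only on $U$ and $\tau$, such that $\Gamma(\tau)\le C$ whenever $\Omega=F(U)$ for a bi-Lipschitz map with $\|\nabla F-I\|_{L^\infty}\le t_0$.
\item[(d)] If $d=2$, $\tau<\frac12$, and $|E|\ge ch^2$ for all elements, then $\Gamma(\tau)\le C(\Omega,\tau,c)(1+|\ln h|)$.
\end{enumerate}
\end{pro}

\begin{proof}
(a) Since $\sigma_j\to\theta$, Lemma~\ref{lem:compare} bounds $m$ independently of the mesh.

(b) For each lattice point $z\in\overline\Omega$, let $\Omega_z=\Omega\cap(z+(-1,1)^d)$ and $\psi_z(x)=\prod_i\cos\frac{\pi(x_i-z_i)}2$ on $\Omega_z$. Then $\sum_z\psi_z^2=1$. Up to translation only finitely many sets $\Omega_z$ are possible, and we let $\theta_d$ be the least value of $\theta(\cdot)$ on them. By \eqref{Scont}, the quadratic form of $\cS$ on a set dominates the sum of the forms on disjoint open subsets. Hence $\theta_d\ge\sigma_2((0,1)^d)>0$. For $d=2$, \eqref{theta} gives the stated value. Lemmas~\ref{lem:compare} and~\ref{lem:local} now give $m\le C(\tau)K$.

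Let $\bar p$ be the function equal to the mean $p_Q$ of $p$ on each unit cube $Q$. The pairs $Q\sim Q'$ of cubes with a common facet split into $2d$ families of disjoint pairs. We apply the inf-sup condition on the single cubes and on the pairs of each family, and obtain
\[
(\cS_\Omega p,p)\ge c'\Big(\|p-\bar p\|^2+\frac1{4d}\sum_{Q\sim Q'}(p_Q-p_{Q'})^2\Big)
\]
with an absolute constant $c'\in(0,1)$. Let $0=\nu_1<\nu_2\le\dots\le\nu_K\le4d$ be the Laplacian eigenvalues of the connected graph of cubes. Then $\sigma_j\ge c'\nu_j/(4d)$ for $j\le K$, and $\sigma_j\ge c'$ for $j>K$. By Kirchhoff's theorem, $\nu_2\cdots\nu_K$ is $K$ times the number of spanning trees, and so it is at least $1$. Thus $\sum_{j=2}^{\max(m,K)}\ln(1/\sigma_j)\le C(\tau)K$. All terms of this sum are nonnegative, which proves (b).

(c) Composition with $F$ changes $\|p\|$ and $\|\nabla\V{w}\|$ by factors $1+\mathcal{O}(t_0)$. It changes $(p,\nabla\cdot\V{w})$ by $\mathcal{O}(t_0)\|p\|\|\nabla\V{w}\|$. Since $(\cS p,p)^{1/2}=\sup_{\V{w}}(p,\nabla\cdot\V{w})/\|\nabla\V{w}\|$, we get $\sigma_j(\Omega)^{1/2}=\sigma_j(U)^{1/2}+\mathcal{O}(t_0)$ uniformly in $j$; compare \cite{BCDG} for $j=2$. Fix $j\ge3$ with $\sigma_j(U)>\tau$. For small $t_0$ we have $\sigma_j(\Omega)\ge\tau$ and $\sigma_2(\Omega)\ge\sigma_2(U)/2$, and the claim follows.

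(d) Let $\psi(r)=\cos(\frac\pi2\log_2r)$ on $[\frac12,2]$ and $\psi=0$ elsewhere, so that $\sum_{i\in\mathbb{Z}}\psi(2^ir)^2=1$. Choose $r_0$ so that the discs of radius $4r_0$ about the corners meet $\Omega$ in disjoint sectors. At each corner $z$ we use the cutoffs $\psi(2^i|x-z|/r_0)$ for $0\le i\le i_0$, where $i_0\ge0$ is minimal with $2^{-i_0}r_0\le h$. One further cutoff equals $\psi(|x-z|/(2r_0))$ within distance $2r_0$ of each corner $z$, and equals $1$ elsewhere.

No cutoff reaches a corner. Each therefore vanishes outside a $C^\infty$ subdomain of $\Omega$, obtained by rounding a slightly larger annular sector or by cutting off and rounding the corners of $\Omega$. We choose the subdomains at a given corner as dilates of one another, so that the overlap is bounded. Lemma~\ref{lem:local} then applies with $\theta_0=\frac12$. The squares of the cutoffs sum to $1$ outside the discs of radius $h$ about the corners, and a bounded number of elements meet those discs. Requiring in addition that $\xi$ vanish on these elements gives $m\le C(1+|\ln h|)$. Finally, $\Gamma(\tau)\le m(1+\ln(1/\sigma_2))$.
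\end{proof}

\section{Schur complement preconditioning for linear elasticity}
\label{sec:el}

In this section we consider $\mathcal{A}_{2,e}$. Its Schur complement and the preconditioner are
\begin{equation}
S_{2,e}=\epsilon M+S_0,\qquad \mathcal{P}_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\0&-\hat S\end{bmatrix}.
\label{P2e}
\end{equation}
The choice in \cite{HW} is $\hat S=M$.

\subsection{Approximations of the Schur complement}

We use SPD matrices $W$ that satisfy
\begin{equation}
M\le W\le dM,\qquad S_0\le\Lambda W,\qquad W\le c_1M+c_2S_0 .
\label{W}
\end{equation}
By Lemma~\ref{lem:compare}, $W=M$ satisfies \eqref{W} with $(\Lambda,c_1,c_2)=(d,1,0)$ on every admissible mesh.

The continuous operator has norm one, so the eigenvalues $s_j>1$ are produced by the discretization. On Cartesian meshes they can be damped by a local average. Suppose that the mesh consists of lattice squares or cubes of side $\ell$, and that every maximal row of elements in a coordinate direction has at least two elements. Let $N_{\rm adj}$ be the adjacency matrix of elements that share a facet. We define $W_{\rm st}$ through its inverse, which is all that the iteration needs:
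\begin{equation}
W_{\rm st}^{-1}=\ell^{-2}\Big(\frac34I+\frac1{16}N_{\rm adj}\Big)\quad(d=2),\qquad
W_{\rm st}^{-1}=\ell^{-3}\Big(\frac23I+\frac1{18}N_{\rm adj}\Big)\quad(d=3).
\label{stencil}
\end{equation}

\begin{pro}
\label{pro:stencil}
On such a mesh, $W_{\rm st}$ satisfies \eqref{W} with $(\Lambda,c_1,c_2)=(1,\frac87,1)$ for $d=2$ and $(\Lambda,c_1,c_2)=(\frac98,\frac65,\frac85)$ for $d=3$.
\end{pro}

\begin{proof}
By scaling we may take $\ell=1$, so that $M=I$. Write $X=W_{\rm st}^{-1}$. For a frequency $\phi\in[-\pi,\pi]^d\setminus\{0\}$, set
\[
t_j=\sin^2\frac{\phi_j}2,\qquad y_j=\frac{t_j}{3-2t_j}\in[0,1],\qquad Y=\sum_jy_j .
\]
The matrix $X$ is the compression to $\Omega$ of the lattice convolution with symbol $\hat x=1-\frac{d-1}{d^2}\sum_jt_j$. Since $\frac1d\le\hat x\le1$, we have $I\le W_{\rm st}\le dI$.

We next prove $S_0\le\Lambda W_{\rm st}$. Let $v_j^\pm$ be the values of a scalar weak function on the two facets of $E$ normal to the $j$th axis. From \eqref{wgrad},
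\begin{equation}
\|\nabla_wv\|_{L^2(E)}^2=\sum_j\big[(v_j^+-v_j^-)^2+3(v_j^++v_j^--2v^\circ)^2\big].
\label{energy}
\end{equation}
Extend $\V{v}\in\V{V}_h^0$ by zero and take the lattice Fourier transform, with facet values placed at facet centers. The $i$th component of $\V{v}$ has the energy density
\[
\sum_j\Big[4t_j|\hat v_j|^2+12\big|\sqrt{1-t_j}\,\hat v_j-\hat v^\circ\big|^2\Big].
\]
It contributes a term of modulus $2\sqrt{t_i}\,|\hat v_i|$ to the transform of $\nabla_w\cdot\V{v}$. For $j\ne i$, the minimum of the $j$th bracket over $\hat v_j$ is $12y_j|\hat v^\circ|^2$. Minimizing next over $\hat v^\circ$, and using $t_i=3y_i/(1+2y_i)$, we find that the density is at least
\[
\Big(4t_i+12(1-t_i)\frac{Y-y_i}{1+Y-y_i}\Big)|\hat v_i|^2=\frac{12\,Y}{(1+2y_i)(1+Y-y_i)}|\hat v_i|^2 .
\]
By the Cauchy--Schwarz inequality, the squared modulus of the transform of $\nabla_w\cdot\V{v}$ is at most $\hat s$ times the total energy density, where
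\begin{equation}
\hat s=\sum_i\frac{y_i(1+Y-y_i)}Y=1+Y-w,\qquad w=\frac1Y\sum_iy_i^2\in(0,1].
\label{symbol}
\end{equation}
For $d=2$, put $\bar t=(t_1+t_2)/2$. Since $t_1t_2\le\bar t^{\,2}$,
\[
\hat s=1+\frac{t_1t_2}{3\bar t-2t_1t_2}\le\frac{3-\bar t}{3-2\bar t},\qquad
\hat x\hat s\le1-\frac{\bar t(1-\bar t)}{6-4\bar t}\le1 .
\]
For $d=3$, the Cauchy--Schwarz inequality gives $\sum_iy_i/(1+2y_i)\ge Y/(1+2w)$. Hence $\hat x\le1-Y/a$ with $a=\frac32(1+2w)$, and
\[
\hat x\hat s\le\frac{(a-Y)(1-w+Y)}a\le\frac{(a+1-w)^2}{4a}=\frac{(5+4w)^2}{24(1+2w)}\le\frac98 .
\]
The last inequality is equivalent to $(w-1)(16w+2)\le0$. Parseval's identity now yields $(B^\circ)^TXB^\circ\le\Lambda A_1$, which is equivalent to $S_0\le\Lambda X^{-1}$.

For the remaining inequality, we restrict the maximum in \eqref{S0} to fields whose only nonzero values are normal components on interior facets. By \eqref{energy}, the problem then splits over the maximal rows of elements. On one row, let $U$ be the vector of these values and $\partial U$ its elementwise difference. The energy is $12|U|^2-2|\partial U|^2$, and $\partial\partial^T$ is the graph Laplacian of the row. Let $L_i$ be the direct sum of these Laplacians over the rows in direction $i$. Maximizing over $U$ gives
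\[
S_0\ge\sum_iL_i(12I-2L_i)^{-1},\qquad 0\le L_i\le4I .
\]
Every row has at least two elements, so $2dI-N_{\rm adj}\le\sum_i(L_i+I)$. It follows that
\[
X\ge\frac12\sum_i\frac{7I-L_i}8\quad(d=2),\qquad X\ge\frac13\sum_i\frac{5I-L_i}6\quad(d=3).
\]
Matrix inversion is order reversing and convex on SPD matrices, so $X^{-1}$ is at most the average of the inverses of these summands. The claim now follows from the scalar inequalities
\[
\frac8{7-t}\le\frac87+2\,\frac t{12-2t},\qquad \frac6{5-t}\le\frac65+\frac{24}5\,\frac t{12-2t},\qquad 0\le t\le4 .\qedhere
\]
\end{proof}

From now on $W$ is either $M$ on an admissible mesh or $W_{\rm st}$ on a mesh as above. We set
\begin{equation}
g(t)=\frac t{c_1+c_2t},\qquad
\chi_e(\tau)=\frac\Lambda{g(\tau)}=
\begin{cases}
d/\tau, & W=M,\\[2pt]
\frac8{7\tau}+1, & W=W_{\rm st},\ d=2,\\[2pt]
\frac{27}{20\tau}+\frac95, & W=W_{\rm st},\ d=3.
\end{cases}
\label{chi}
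\end{equation}
Note that $t/3\le g(t)\le t$ on $[0,1]$, and that $\chi_e(\tau)\ge d$ for $\tau\le1$. Let $X_j$ be the span of the eigenvectors of $M^{-1}S_0$ with indices at least $j$. Its codimension is at most $j-1$, and \eqref{W} gives
\begin{equation}
\xi^TS_0\xi\ge g(t)\|\xi\|_W^2\qquad\text{for }\xi\in X_j\text{ and }0\le t\le\min(s_j,1).
\label{Xj}
\end{equation}

\subsection{Convergence of GMRES}

We call $\hat S=W$ the \emph{plain} choice. The \emph{corrected} choice is
\begin{equation}
\hat S^{-1}=W^{-1}+\frac{\V{1}\V{1}^T}{\epsilon|\Omega|}.
\label{corr}
\end{equation}
Other rank-one treatments of the constant mode appear in \cite{LMW,HW2}. Below, $r_k$ is the $k$th GMRES residual and $e_0$ is the initial error. The norms $\|\cdot\|_*$ and $\|\cdot\|_{\mathcal N}$ are defined in Appendix~\ref{app}.

\begin{thm}
\label{thm:el}
There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le3$, $0<\tau\le1$, and $\rho=\rho(\chi_e(\tau))$. For all $k\ge0$, GMRES for $\mathcal{A}_{2,e}$ satisfies
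\begin{align}
\|r_k\|_*&\le e^{C_0\Gamma(\tau)}\rho^k\|r_0\|_* &&\text{for the corrected choice,}\label{main1}\\
\|r_k\|_*&\le e^{C_0\Gamma(\tau)}\min\big\{\zeta_1^{-1}\rho^k\|r_0\|_*,\ \rho^{k/2}\|e_0\|_{\mathcal N}\big\} &&\text{for the plain choice.}\label{main2}
\end{align}
Here $\zeta_1\ge\epsilon/d$ is the smallest eigenvalue of $W^{-1}S_{2,e}$.
\end{thm}

\begin{proof}
Let $\zeta_j$ be the eigenvalues of $W^{-1}S_{2,e}$ in increasing order. By \eqref{W}, \eqref{Xj}, and the min-max principle,
\[
g(t)+\frac\epsilon d\le\zeta_j\le\Lambda+\epsilon\qquad\text{for }0\le t\le\min(s_j,1).
\]
Lemma~\ref{lem:compare} allows $t=\sigma_j$, so $\zeta_j\ge\sigma_j/3$. Let $m$ be as in \eqref{Gamma} and put $b=\Lambda+\epsilon$. For $j>m$ we may take $t=\tau$. Since $\chi_e(\tau)\ge d$, this gives $\zeta_j\ge b/\chi_e(\tau)$. We apply Lemma~\ref{lem:gmres} with $a=b/\chi_e(\tau)$ and $\bar b=8$. The factor $P$ in that lemma and the power $\rho^{-m-2}$ are at most $e^{C\Gamma(\tau)}$, because $\rho\ge\rho(2)$. This proves \eqref{main2}.

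The choice \eqref{corr} is that of Lemma~\ref{lem:rank} with $z=\V{1}$. If $c$ is the mean value of $\xi$, then
\[
\|\xi-c\V{1}\|_W^2\le d\|\xi-c\V{1}\|_M^2\le\frac d{\sigma_2}\,\xi^TS_{2,e}\xi .
\]
By that lemma, the smallest corrected eigenvalue is at least $\sigma_2/C$. The other lower bounds remain valid, and only the largest eigenvalue can exceed $b$, by at most $1$. Since $1/\sigma_2\le e^{\Gamma(\tau)}$, Lemma~\ref{lem:gmres} gives \eqref{main1}.
\end{proof}

Letting $\tau\uparrow\theta$ and using Proposition~\ref{pro:delay}(a), we see that the corrected choice has convergence factor at most $\rho(\chi_e(\theta))$. For a rectilinear polygon this is $0.5368\ldots$ with $W=M$ and $0.4594\ldots$ with $W=W_{\rm st}$. By part (b), on a polygon made of $K$ unit lattice squares the relative residual falls below $\delta$ within
\[
CK+1.61\ln\frac1\delta\qquad\text{and}\qquad CK+1.29\ln\frac1\delta
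\]
steps, respectively, where $C$ is absolute.

With $W=M$, part (c) gives factors arbitrarily close to $\rho(4)=\frac13$ for $d=2$ and to $\rho(6)=0.4202\ldots$ for $d=3$ on sufficiently close polytopal approximations of any smooth domain. By part (d), every rate above $\frac13$ also holds on any polygon with a quasi-uniform mesh, after a delay of $\mathcal{O}(1+|\ln h|)$ steps.

The second bound in \eqref{main2} does not involve the outlier. For a zero initial guess, $\|e_0\|_{\mathcal N}$ is the norm of the discrete solution. This bound concerns the residual only. It does not control the error in the mean value of $\xi$ uniformly in $\epsilon$.

\subsection{Sharpness on polygons}

Let $d=2$. We call a sequence of meshes $\mathcal{E}_n$ a \emph{test sequence} if it is shape regular, consists of triangles and squares, has $h\to0$, and $\mathcal{E}_n$ contains a block of $2n\times n$ congruent squares with a long side on $\partial\Omega$. Every polygon has one: place two squares on a side, triangulate the rest, and subdivide uniformly. On a union of unit lattice squares, the uniform meshes with side $1/(2n)$ form a test sequence.

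The continuous essential spectrum has a gap and ends at $1$. The next lemma shows that mesh-scale modes fill the gap and extend the spectrum up to $2$.

\begin{lem}
\label{lem:dense}
Along a test sequence, $\max_{s\in[\theta,2]}\min_j|s-s_j|\to0$.
\end{lem}

\begin{proof}
Let $\cS_n=M^{-1}S_0$ on $\mathcal{E}_n$. The function $\min_j|s-s_j|$ is $1$-Lipschitz in $s$, so it suffices to prove convergence for each $s$. We do this by transferring approximate eigenvectors from two limit operators.

\emph{The continuous limit.} Let $\Pi_n$ be the elementwise mean, and let $\mathbb{G}_n$ be the $L^2$ projection onto $\nabla_w\V{V}_h^0$. Then $\cS_n\xi=\Pi_n\tr\mathbb{G}_n(\xi I)$. For $p\in L^2(\Omega)$, write $pI=\nabla\V{v}+T$ with $\V{v}$ as in \eqref{Scont}. The rows of $T$ are divergence-free.

The proof of Lemma~\ref{lem:compare} shows that $\nabla_wQ\V{v}\to\nabla\V{v}$, and hence $\mathbb{G}_n\nabla\V{v}\to\nabla\V{v}$. Each row of $T$ is the curl of an $H^1$ function plus point-source fields centered in the holes of $\Omega$. It is therefore an $L^2$ limit of divergence-free fields that are smooth on $\overline\Omega$. The Raviart--Thomas interpolants of such a field converge to it and are divergence-free. By \eqref{wgrad} they are orthogonal to $\nabla_wW_h^0$. Thus $\mathbb{G}_nT\to0$, and $\cS_n\Pi_np\to\cS_\Omega p$. Every point in the spectrum of $\cS_\Omega$ is consequently a limit of eigenvalues of $\cS_n$. By \eqref{theta}, this covers $[\theta,\frac12]$.

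\emph{The lattice limit.} Let $\V{V}^+$ be the space of weak vector fields of finite energy on the unit lattice of the upper half-plane that vanish on the boundary edges. By \eqref{energy}, the energy is equivalent to the sum of the squared differences between element values and adjacent edge values. The discrete Hardy inequality in the vertical direction bounds $\sum|\V{v}|^2/(1+x_2)^2$ by a multiple of the energy. Cutting off at radius $R\to\infty$ then shows that finitely supported fields are dense in $\V{V}^+$. Let $\cS^+$ be the Schur complement operator of $\V{V}^+$, acting on square-summable element values.

Use a similarity to map the block in $\mathcal{E}_n$ to $[-n,n]\times[0,n]$. Fix a finitely supported $\xi$, and let $\V{v}_n$ and $\V{v}$ be the maximizers in \eqref{S0} on $\mathcal{E}_n$ and in $\V{V}^+$. The energies of $\V{v}_n$ are bounded, so each lattice value is bounded too. Any pointwise limit of a subsequence lies in $\V{V}^+$ and satisfies the equation of $\V{v}$ for finitely supported test fields. Hence $\V{v}_n\to\V{v}$ pointwise. Moreover,
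\[
\|\nabla_w\V{v}_n\|^2=(\xi,\nabla_w\cdot\V{v}_n)\to(\xi,\nabla_w\cdot\V{v})=\|\nabla_w\V{v}\|^2 .
\]
Thus the weak gradients converge in $L^2(\mathbb{R}^2)$, and $\cS_n\xi\to\cS^+\xi$. It remains to show that the spectrum of $\cS^+$ contains $[\frac12,2]$.

\emph{The spectrum of $\cS^+$.} The horizontal Fourier transform decomposes $\cS^+$ into self-adjoint fibers $\cS^+(\phi_1)$, and the fibers at $\pm\phi_1$ have the same spectrum. For $\phi_1\in(0,\pi]$, \eqref{energy} shows that the fiber energy is bounded, coercive on square-summable sequences, and continuous in $\phi_1$. The fibers are therefore norm continuous. The bottom $\underline s(\phi_1)$ and the top $\overline s(\phi_1)$ of their spectra are continuous functions with values in the spectrum of $\cS^+$. The claim follows from the intermediate value theorem and the following four facts.

First, $\underline s(\pi)\ge1$. To see this, take fields whose only nonzero values are normal components on vertical edges, alternating in sign along each row. They satisfy $\|\nabla_w\V{v}\|=\|\nabla_w\cdot\V{v}\|$ on each element, and their divergences exhaust the fiber.

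Second, $\inf\underline s\le\frac12$. Define $p+\mathrm{i}\tilde p=(x_1+\mathrm{i}x_2+\mathrm{i})^{-3}$ and $\V{v}=\frac12x_2(\tilde p,p)$. The Cauchy--Riemann equations give $\Delta\V{v}=\nabla p$ and $\nabla\cdot\V{v}=p/2$. Hence $\|\nabla\V{v}\|^2=\frac12\|p\|^2$, and $T=pI-\nabla\V{v}$ is a divergence-free $H^1$ field. On the lattice of side $\ell$, let $\xi$ be the elementwise mean of $p$ and $T_\ell$ the Raviart--Thomas interpolant of $T$. Since $T_\ell$ is orthogonal to weak gradients, the Rayleigh quotient of $\xi$ is at most $\|\xi I-T_\ell\|^2/\|\xi\|^2$. This tends to $\frac12$ as $\ell\to0$, while the spectrum does not depend on $\ell$.

Third, \eqref{symbol} gives $\overline s(\phi_1)\le\sup_{\phi_2}\hat s\le1+2y_1$, which tends to $1$ as $\phi_1\to0$.

Fourth, $\sup\overline s\ge2$. Color a large block as a checkerboard. On its interior edges let $\V{v}$ be the unit normal pointing out of the black element, and let all other values vanish. Then $\nabla_w\V{v}=\pm2I$ on the inner elements. Hence $\|\nabla_w\cdot\V{v}\|^2/\|\nabla_w\V{v}\|^2\to2$ as the block grows.
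\end{proof}

\begin{thm}
\label{thm:sharp}
Let $\Omega$ be a polygon and $W=M$. Let $R_k^{\rm c}$ be the supremum of $\|r_k\|_*/\|r_0\|_*$ for the corrected choice, and let $R_k^{\rm p}$ be the supremum of $\|r_k\|_*/\|e_0\|_{\mathcal N}$ for the plain choice. The suprema are over $0<\epsilon\le3$, over all initial errors, and over either all admissible meshes or the meshes of one test sequence. Then
\[
\lim_{k\to\infty}(R_k^{\rm c})^{1/k}=\rho(2/\theta),\qquad \lim_{k\to\infty}(R_k^{\rm p})^{1/k}=\rho(2/\theta)^{1/2}.
\]
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:el} and Proposition~\ref{pro:delay}(a). For the lower bounds, fix $a\in(\theta,2)$ and put $\rho=\rho(2/a)$. Let $|f|_\infty$ denote the maximum of $|f|$ on $[a,2]$. The inequalities of Markov and Chebyshev state that every real polynomial $f$ of degree at most $k$ satisfies
\begin{equation}
|f'|_\infty\le\frac{2k^2}{2-a}|f|_\infty,\qquad |f(x)|\le\rho^{-k}|f|_\infty\quad(0\le x\le a).
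\label{markov}
\end{equation}
Take $\epsilon=\rho^{k/2}$, with $k$ so large that $\epsilon<a-\theta$. For both choices of $\hat S$, the numbers $\epsilon+s_j$ with $j\ge2$ are eigenvalues of $\hat S^{-1}S_{2,e}$. By Lemma~\ref{lem:dense}, some mesh has a set $Z\subset[a,2]$ of $\mathcal{O}(k^2)$ such eigenvalues that comes within $(2-a)/(4k^2)$ of every point of $[a,2]$. Then $\max_Z|f|\ge\frac12|f|_\infty$ by \eqref{markov}.

Let $\xi$ be the sum of $M$-normalized eigenvectors, one for each point of $Z$. For the plain choice we also add the normalized constant vector, whose eigenvalue is $\epsilon$. Take $e_0=(A_1^{-1}(B^\circ)^T\xi,\xi)$. Then $r_0=(0,-S_{2,e}\xi)$, and both $\|r_0\|_*$ and $\|e_0\|_{\mathcal N}$ are $\mathcal{O}(k)$. Let $f$ be the GMRES polynomial, so that $f(0)=1$. By \eqref{T},
\[
\|r_k\|_*^2=\sum\zeta^2f(\zeta)^2,
\]
where the sum is over the selected eigenvalues. In particular, $\|r_k\|_*\ge\frac a2|f|_\infty$.

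For the corrected choice, \eqref{markov} gives $|f|_\infty\ge\rho^k$, so $R_k^{\rm c}\ge c\rho^k/k$. For the plain choice there are two cases. If $|f(\epsilon)|\ge\frac12$, then $\|r_k\|_*\ge\epsilon/2=\rho^{k/2}/2$. Otherwise $|f'(x)|\ge1/(2\epsilon)$ for some $x\in[0,\epsilon]$. Applying the second inequality of \eqref{markov} to $f'$ and the first to $f$ gives $|f|_\infty\ge c\rho^k/(k^2\epsilon)$. In either case $R_k^{\rm p}\ge c\rho^{k/2}/k^3$. The constants $c>0$ do not depend on $k$. We take $k$th roots, let $k\to\infty$, and then let $a\downarrow\theta$.
\end{proof}

Thus the outlier can asymptotically double the number of steps, and no more. The worst case occurs when $\epsilon$ is comparable to the tolerance. This agrees with the three-dimensional experiments of \cite{HW}, which use tolerance $10^{-3}$. On the finest mesh with $c_0=1$, they report $57$ steps for $\lambda\approx1.7\times10^3$ and $29$ steps for $\lambda\approx1.7\times10^6$. Those runs are for the three-field system with restarts and a different norm, so they serve only as an illustration.

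\section{Three-field Schur complement preconditioning}
\label{sec:three}

In this section we apply the same analysis to $\mathcal{A}_3$. Its Schur complement and the plain approximation are
\[
S_3=\begin{bmatrix}G&\epsilon J^TM\\ \epsilon MJ&\epsilon M+S_0\end{bmatrix},\qquad
\hat S_3=\begin{bmatrix}G&0\\0&W\end{bmatrix}.
\]
With $W=M$, the resulting block triangular preconditioner is $\mathcal{P}_3$ of \cite{HW}. For $s\ge0$, define
\begin{equation}
\gamma_\pm(s)=\frac12\Big(1+\epsilon+s\pm\sqrt{(1+\epsilon+s)^2-4s}\Big).
\label{gpm}
\end{equation}

\begin{pro}
\label{pro:three}
For all $\epsilon>0$, $c_0\ge0$, and $\kappa\Delta t>0$, the eigenvalues $\zeta_1\le\zeta_2\le\cdots$ of $\hat S_3^{-1}S_3$ satisfy
\[
\gamma_-(g(t))\le\zeta_j\le\gamma_+(\Lambda)\qquad\text{for }0\le t\le\min(s_j,1).
\]
\end{pro}

\begin{proof}
For $y=(q,\xi)$ we have
\[
\|y\|_{S_3}^2=\|q\|_G^2+2\epsilon(q^\circ,\xi)+\epsilon\|\xi\|^2+\xi^TS_0\xi .
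\]
Since $\sqrt\epsilon\,\|q^\circ\|\le\|q\|_G$, the first three terms sum to a number between $(\|q\|_G-\sqrt\epsilon\|\xi\|)^2$ and $(\|q\|_G+\sqrt\epsilon\|\xi\|)^2$. Write $\|\xi\|=r\|\xi\|_W$, where $0\le r\le1$ by \eqref{W}.

The quadratic form $(x_1\pm\sqrt\epsilon\,rx_2)^2+sx_2^2$ has determinant $s$ and trace $1+\epsilon r^2+s\le1+\epsilon+s$. Its eigenvalues therefore lie in $[\gamma_-(s),\gamma_+(s)]$. We take $x_1=\|q\|_G$ and $x_2=\|\xi\|_W$. The value $s=\Lambda$ gives the upper bound for all $y$. By \eqref{Xj}, the value $s=g(t)$ gives the lower bound for all $y$ with $\xi\in X_j$. These $y$ form a subspace of codimension at most $j-1$, and the min-max principle completes the proof.
\end{proof}

These bounds have no remainder term. They also cover the case in which $c_0$ and $\kappa\Delta t$ are both small, where $\zeta_1$ can be far smaller than $1/\lambda$. Indeed, if $q^\circ=-\V{1}$ and $\xi=\V{1}$, then $\|y\|_{S_3}^2=\frac\mu{\alpha^2}q^TDq$. This tends to zero with $c_0$ and $\kappa\Delta t$ for fixed $\epsilon$.

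We define the corrected choice by
\begin{equation}
\hat S^{-1}=\hat S_3^{-1}+\frac{zz^T}{z^TS_3z},\qquad z=(H\V{1},\V{1}),\qquad H=-\epsilon G^{-1}J^TM .
\label{corr3}
\end{equation}
It requires one preliminary solve with $G$. No solve with $A_1$ is needed, because $S_0\V{1}=0$.

\begin{thm}
\label{thm:three}
Let $0<\epsilon\le3$, $\mu,\alpha>0$, $c_0\ge0$, $\kappa\Delta t>0$, and $0<\tau\le1$. GMRES for $\mathcal{A}_3$ satisfies \eqref{main1} for the corrected choice \eqref{corr3} and \eqref{main2} for the plain choice $\hat S_3$. Here $C_0$ is absolute, $\zeta_1$ is the smallest eigenvalue of $\hat S_3^{-1}S_3$, and
\[
\rho=\rho(\chi_3(\tau)),\qquad \chi_3(\tau)=\frac{\gamma_+(\Lambda)}{\gamma_-(g(\tau))}.
\]
Moreover, $\chi_3(\tau)\to\chi_e(\tau)$ as $\epsilon\to0$.
\end{thm}

\begin{proof}
We have $\Lambda\le\gamma_+(\Lambda)\le7$. For $s\le1$ we have $s/5\le\gamma_-(s)=s/\gamma_+(s)\le s$. Hence $\chi_3(\tau)\ge\chi_e(\tau)\ge2$. Proposition~\ref{pro:three} gives $\zeta_j\ge\sigma_j/15$ for all $j$ and $\zeta_j\ge\gamma_-(g(\tau))$ for $j>m$. As in the proof of Theorem~\ref{thm:el}, Lemma~\ref{lem:gmres} with $a=\gamma_-(g(\tau))$, $b=\gamma_+(\Lambda)$, and $\bar b=8$ yields \eqref{main2}.

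For \eqref{main1} it suffices to verify the hypothesis of Lemma~\ref{lem:rank} with $\gamma\le C/\sigma_2$. From $\|H\xi\|_G^2=-\epsilon((H\xi)^\circ,\xi)$ we get $\|H\xi\|_G^2\le\epsilon\|\xi\|^2$. Completing the square gives
\[
\|y\|_{S_3}^2=\|q-H\xi\|_G^2+\big(\epsilon\|\xi\|^2-\|H\xi\|_G^2\big)+\xi^TS_0\xi .
\]
Let $c$ be the mean value of $\xi$, and put $(q',\xi')=y-cz$. Then $q'-H\xi'=q-H\xi$ and $\xi^TS_0\xi\ge\sigma_2\|\xi'\|^2$. Therefore
\[
\|y-cz\|_{\hat S_3}^2\le2\|q'-H\xi'\|_G^2+(2\epsilon+d)\|\xi'\|^2\le\frac9{\sigma_2}\|y\|_{S_3}^2 .
\]
Finally, $\gamma_-(s)\to\min(s,1)$ and $\gamma_+(s)\to\max(s,1)$ as $\epsilon\to0$. Since $g(\tau)\le1\le\Lambda$, the stated limit follows.
\end{proof}

The quantity $\Gamma(\tau)$ does not depend on any physical parameter, so all four cases of Proposition~\ref{pro:delay} apply here without change. The proofs in this section use only that $D$ is SPD. They remain valid for a variable tensor permeability and a variable nonnegative storage capacity.

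\section{Conclusions}
\label{sec:concl}

We have studied the block triangular preconditioners of \cite{HW} for WG elasticity and three-field poroelasticity with Dirichlet conditions. Their convergence factors can be bounded through the essential spectrum of the continuous Schur complement, so that a small inf-sup constant only delays the convergence. For planar elasticity we found the exact factors, with and without the outlier. On a domain with $\sigma_2=\theta$, the exact corrected factor is the classical Chebyshev factor, and the gain there comes from the stencil \eqref{stencil}.

Several questions remain open. We have not proved sharpness in three dimensions, for the three-field system, or for the stencil. The constant $\theta_3$ is not computed, and the stencil is analyzed only on uniform Cartesian meshes. Restarted GMRES, inexact block solves, and the outer two-field iteration of \cite{HW} are not covered, and we report no new numerical experiments.

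\appendix

\section{GMRES for general saddle-point systems with outliers}
\label{app}

Consider
\[
\mathcal{A}=\begin{bmatrix}A&B^T\\B&-F\end{bmatrix},\qquad \mathcal{P}=\begin{bmatrix}A&B^T\\0&-\hat S\end{bmatrix},
\]
where $F$ is symmetric positive semi-definite and $A$, $\hat S$, and $S=F+BA^{-1}B^T$ are SPD. Let $\mathcal{N}=\operatorname{diag}(A,\hat S)$ and $\|r\|_*=\|r\|_{\mathcal{N}^{-1}}$. We use right-preconditioned GMRES in this norm. Thus $\|r_k\|_*$ is the minimum of $\|f(\mathcal{T})r_0\|_*$ over polynomials $f$ of degree at most $k$ with $f(0)=1$, where $r_0=\mathcal{A}e_0$ and
\begin{equation}
\mathcal{T}=\mathcal{A}\mathcal{P}^{-1}=\begin{bmatrix}I&0\\BA^{-1}&S\hat S^{-1}\end{bmatrix}.
\label{T}
\end{equation}
The block $S\hat S^{-1}$ is self-adjoint in the $\hat S^{-1}$ inner product. We denote its eigenvalues by $0<\zeta_1\le\dots\le\zeta_n$.

\begin{lem}
\label{lem:gmres}
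Let $0<a<b\le\bar b$, $\bar b\ge1$, and $m\ge1$. Suppose that $\zeta_j\ge a$ for $j>m$, that $\zeta_j\le b$ for $j<n$, and that $\zeta_n\le\bar b$. Put
\[
\rho=\rho(b/a),\qquad P=\prod_{j=2}^{\min(m,n)}\frac{\bar b}{\zeta_j},\qquad C_b=1+\sqrt{\bar b}+\bar b .
\]
Then, for all $k\ge0$ and with $l=k-m-2$,
\[
\|r_k\|_*\le2C_b\bar b\,P\min\big\{\zeta_1^{-1}\rho^l\|r_0\|_*,\ \rho^{l/2}\|e_0\|_{\mathcal N}\big\}.
\]
\end{lem}

\begin{proof}
Both $F$ and $BA^{-1}B^T$ are bounded by $\bar b\hat S$. This gives $\|r_0\|_*\le C_b\|e_0\|_{\mathcal N}$, which settles the case $l<0$. Let $l\ge0$, and write $r_0=(r',r'')$ and $e_0=(u,y)$. From \eqref{T} and the identity $r''-BA^{-1}r'=-Sy$, we obtain $(I-\mathcal{T})r_0=(0,v)$ with
\[
v=-BA^{-1}r'+(I-S\hat S^{-1})r''=-S\hat S^{-1}(\hat Sy+Bu-Fy).
\]
The first expression has $\hat S^{-1}$ norm at most $C_b\|r_0\|_*$. The last bracket has $\hat S^{-1}$ norm at most $C_b\|e_0\|_{\mathcal N}$. Hence, for every polynomial $f$ of degree at most $k-1$ with $f(0)=1$,
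\begin{equation}
\|r_k\|_*\le C_b\min\Big\{\max_j|f(\zeta_j)|\,\|r_0\|_*,\ \max_j|\zeta_jf(\zeta_j)|\,\|e_0\|_{\mathcal N}\Big\}.
\label{poly}
\end{equation}
Let $T_l$ be the Chebyshev polynomial of degree $l$ for $[a,b]$, normalized by $T_l(0)=1$. Then $|T_l|\le2\rho^l$ on $[a,b]$ and $|T_l|\le1$ on $[0,b]$. Define
\[
f_0(x)=T_l(x)\Big(1-\frac x{\zeta_n}\Big)\prod_{j=2}^{\min(m,n)}\Big(1-\frac x{\zeta_j}\Big),\qquad
f_1(x)=\Big(1-\frac x{\zeta_1}\Big)f_0(x).
\]
Both have degree at most $k-1$. We have $|f_0(\zeta_1)|\le1$ and $|f_0(\zeta_j)|\le2P\rho^l$ for $j\ge2$. It follows that $|f_1(\zeta_j)|\le2P\rho^l\bar b/\zeta_1$ for all $j$, and \eqref{poly} gives the first bound.

For the second bound, we use $f=f_1$ if $\zeta_1\ge\bar b\rho^{l/2}$ and $f=f_0$ otherwise. In both cases $\max_j|\zeta_jf(\zeta_j)|\le2\bar bP\rho^{l/2}$.
\end{proof}

The second lemma is the usual estimate for an additive coarse correction with a one-dimensional coarse space.

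\begin{lem}
\label{lem:rank}
Let $z\ne0$ and $\hat S_z^{-1}=\hat S^{-1}+zz^T/(z^TSz)$. The ordered eigenvalues $\zeta_j'$ of $\hat S_z^{-1}S$ satisfy $\zeta_j\le\zeta_j'\le\zeta_{j+1}$ for $j<n$ and $\zeta_n\le\zeta_n'\le\zeta_n+1$. If for every $y$ there is a number $c$ with $\|y-cz\|_{\hat S}^2\le\gamma\|y\|_S^2$, then
\[
1/\zeta_1'\le\gamma+\big(1+\sqrt{\gamma\zeta_n}\big)^2 .
\]
\end{lem}

\begin{proof}
The matrix $S^{1/2}\hat S_z^{-1}S^{1/2}$ is the sum of $S^{1/2}\hat S^{-1}S^{1/2}$ and an orthogonal projector of rank one. The first claim follows by interlacing. For the second, the triangle inequality gives $\|cz\|_S\le(1+\sqrt{\gamma\zeta_n})\|y\|_S$. With $r=Sy$, the Cauchy--Schwarz inequality yields
\[
\|y\|_S^2=r^T(y-cz)+c\,r^Tz\le\|r\|_{\hat S_z^{-1}}\big(\|y-cz\|_{\hat S}^2+\|cz\|_S^2\big)^{1/2}.
\]
Thus $y^TSy\le\big(\gamma+(1+\sqrt{\gamma\zeta_n})^2\big)\,y^TS\hat S_z^{-1}Sy$ for all $y$, which is the claim.
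\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.

\bibitem{BCDG} C.~Bernardi, M.~Costabel, M.~Dauge, and V.~Girault, \emph{Continuity properties of the inf-sup constant for the divergence}, SIAM J. Math. Anal., 48 (2016), pp.~1250--1271.

\bibitem{Boon} W.~M. Boon, M.~Kuchta, K.-A. Mardal, and R.~Ruiz-Baier, \emph{Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure}, SIAM J. Sci. Comput., 43 (2021), pp.~B961--B983.

\bibitem{Campbell} S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley, and C.~D. Meyer, \emph{GMRES and the minimal polynomial}, BIT, 36 (1996), pp.~664--675.

\bibitem{CCDL} M.~Costabel, M.~Crouzeix, M.~Dauge, and Y.~Lafranche, \emph{The inf-sup constant for the divergence on corner domains}, Numer. Methods Partial Differential Equations, 31 (2015), pp.~439--458.

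\bibitem{Crouzeix} M.~Crouzeix, \emph{On an operator related to the convergence of Uzawa's algorithm for the Stokes equation}, in Computational Science for the 21st Century, Wiley, Chichester, 1997.

\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}, Springer, Berlin, 1987.

\bibitem{Gallistl} D.~Gallistl, \emph{Rayleigh--Ritz approximation of the inf-sup constant for the divergence}, Math. Comp., 88 (2019), pp.~73--89.

\bibitem{HW} W.~Huang and Z.~Wang, \emph{Efficient parameter-robust preconditioners for linear poroelasticity and elasticity in the primal formulation}, arXiv:2506.21361, 2025.

\bibitem{HW2} W.~Huang and Z.~Wang, \emph{An inherent regularization approach to parameter-free preconditioning for nearly incompressible linear poroelasticity}, arXiv:2507.22334, 2025.

\bibitem{HW3} W.~Huang and Z.~Wang, \emph{Parameter-free inexact block Schur complement preconditioning for linear poroelasticity under a hybrid Bernardi-Raugel and weak Galerkin finite element discretization}, arXiv:2512.20844, 2025.

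\bibitem{LMW} J.~J. Lee, K.-A. Mardal, and R.~Winther, \emph{Parameter-robust discretization and preconditioning of Biot's consolidation model}, SIAM J. Sci. Comput., 39 (2017), pp.~A1--A24.

\bibitem{Mikhlin} S.~G. Mikhlin, \emph{The spectrum of a family of operators in the theory of elasticity}, Russian Math. Surveys, 28 (1973), no.~3, pp.~45--88.

\bibitem{Sande} E.~Sande, T.~Koch, M.~Kuchta, and K.-A. Mardal, \emph{On a robust inf-sup condition for the Stokes problem in slender domains -- with application to preconditioning}, arXiv:2510.24590, 2025.

\bibitem{Xin1} Q.~Xin, Y.~Xie, and S.~Gong, \emph{A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning}, arXiv:2611.11442, 2026.

\bibitem{Xin2} Q.~Xin, Y.~Xie, C.-S. Zhang, S.~Gong, and J.~Xu, \emph{Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars}, arXiv:2609.06999, 2026.

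\end{thebibliography}

\end{document}
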